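# Reinforcement Learning with a Distracted Terminator

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Termination Markov Decision Process (TerMDP), an observer accumulates unknown costs and, at every step, ends the episode with a probability that is logistic in their sum. We ask what happens when the observer is distracted and misses each chance to intervene with probability $q$. We determine the best exponent of $K$, the number of episodes, among regret bounds that are polynomial in the size of the problem. For costs in $[-1,1]$ it is
$$\max\Big\{\frac12,\ \frac{2-\lambda}{2+\lambda}\Big\},\qquad \lambda=\ln(1/q).$$
Square-root regret therefore survives up to $q=e^{-2/3}$ and no further. If the agent is told when the observer was attentive, the threshold moves to $e^{-1/3}$. If costs are non-negative, there is no threshold. A polynomial-time algorithm attains all of these exponents. At $q=0$ it gives a polynomial regret bound for the original model with bounded costs, in which the exponentially large curvature constant $\kappa$ appears in no term.

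## 1 Introduction

A reinforcement learning (RL) agent is often supervised by a person who can switch it off. Tennenholtz et al. (2022) modeled this by the TerMDP, in which a *terminator* sums unknown costs along the trajectory and becomes more likely to stop the agent as the sum grows. Their analysis rests on the fact that silence is informative: each step without termination is evidence that the sum is low.

Passengers and operators, however, are not ready to intervene at every moment. Their silence may mean approval, or it may mean distraction. In psychophysics, such behavior is commonly modeled by adding a *lapse rate* to the response curve (Wichmann and Hill, 2001). We ask how much inattention learning from termination can tolerate.

Losing a constant fraction of the feedback might be expected to cost a constant factor. But lapses also change where the agent can go. An attentive terminator stops the agent soon after the logistic function saturates. A distracted one lets it travel deep into saturation, where there is almost no signal, and where good actions could still win back the terminator's approval.

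We make three contributions. **(1)** We give a polynomial-time algorithm for TerMDPs with lapses and bound its regret (Section 3). **(2)** We prove a matching lower bound on the exponent. This locates a phase transition in $q$ and gives the exact value of observing the terminator's attention (Section 4). **(3)** Without lapses, we remove $\kappa$ from the regret, which answers a question of Tennenholtz et al. (2022) for bounded costs. An additive term exponential in the size of a *single* cost remains, and we show that such a term is necessary.

## 2 Termination with Lapses

There are $S$ states, $A$ actions, a horizon $H$ and $K$ episodes. In episode $k$ the agent sees an initial state and picks a policy $\pi^k$, which maps state-action histories to distributions over actions. At step $h$ it takes action $a_h$ in state $s_h$ and receives a reward in $[0,1]$ with mean $r_h(s_h,a_h)$. The terminator maintains the *logit*
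$$z_0=-b,\qquad z_h=z_{h-1}+c_h(s_h,a_h),$$
which the agent does not see.

After each step $h<H$, the terminator is attentive ($o_h=1$) with probability $\alpha=1-q>0$, independently of everything else. If attentive, it ends the episode with probability $\rho(z_h)$, where $\rho(z)=1/(1+e^{-z})$. Let $y_h$ indicate termination. If $y_h=0$, the next state is drawn from $P_h(\cdot\mid s_h,a_h)$. Costs accumulate during lapses as well. The case $q=0$ is the original TerMDP.

We consider two kinds of feedback, indexed by a number $\nu$:

- **Hidden lapses** ($\nu=2$): the agent observes $y_h$ but not $o_h$.
- **Visible lapses** ($\nu=1$): the agent also observes $o_h$ after acting. This includes $q=0$.

We assume that $c_h(s,a)\in[-B_-,B_+]$ and $b\in[0,\bar b]$. The agent knows $q$, $B_\pm\ge0$ and $\bar b$, and does not know $P,r,c,b$. Writing $V^\pi$ for the expected total reward and $V^*$ for its maximum, the expected regret is
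$$\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K\big(V^*(s_1^k)-V^{\pi^k}(s_1^k)\big).$$

**Notations.** Let $\bar\rho=1-\rho$. The termination and survival probabilities at logit $z$ are $p(z)=\alpha\rho(z)$ and $\sigma(z)=1-p(z)$. A sequence $z=(z_0,\dots,z_{H-1})$ is *admissible* if $z_0\le0$ and its increments lie in $[-B_-,B_+]$. Along such a sequence, step $h$ is reached with probability $G_h(z)=\prod_{t=1}^{h-1}\sigma(z_t)$. Define
$$\lambda_\pm=\frac{\ln(1/q)}{B_\pm}\in(0,\infty],\qquad \mu_-=\min\{1,\lambda_-\},\qquad \mu_+=\min\{2,\lambda_+\},\qquad \gamma=\frac{\nu-\mu_-}{\nu+\mu_+}.$$

The parameter $\theta=(c,b)$ lies in a known box $\Theta\subset\mathbb R^d$, where $d=SAH+1$. We have $z_h=\langle x_h,\theta\rangle$, where $x_h$ indicates the triples $(t,s_t,a_t)$ with $t\le h$ and has last coordinate $-1$. Finally, set
$$B=B_++B_-,\quad R=1+HB+\bar b,\quad \iota=\ln(3dH^2K^2),\quad \beta=9R\sqrt{Hd\iota},\quad D=R^2Hd^3\iota^2.$$

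## 3 An Optimistic Approach to Overcoming Lapses

The algorithm of Tennenholtz et al. (2022) estimates each cost separately. Its confidence intervals scale with $\sqrt\kappa$, where $\kappa$ is the largest value of $1/\rho'(z_h)$ over all trajectories. Even for costs in $[-1,1]$, $\kappa$ can be of order $e^H$. We therefore ask: **can the agent act well without learning the costs that it meets in saturation?**

Three rates suggest the answer. A logit $z>0$ is reached with probability at most about $e^{-\lambda_+z}$. An observation made there carries information of order $e^{-\nu z}$. An agent that is there returns alive to logit $0$ with probability at most about $e^{-\lambda_-z}$. Our estimator extracts information at the second rate, our bonus is scaled by the third, and the first limits how often the bonus is paid.

**Learning the Costs.** With hidden lapses, the log-likelihood is not concave. We use an online Newton update in which each residual is weighted using the current estimate. Start from $W_1=I$ and any $\hat\theta_1\in\Theta$. Let $\mathcal T_k$ be the set of steps $h<H$ played in episode $k$. For $h\in\mathcal T_k$, put $\hat z_h=\langle x_h,\hat\theta_k\rangle$ and
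$$f_h=\begin{cases}\bar\rho(\hat z_h)\,\big(p(\hat z_h)-y_h\big)&\nu=2,\\ o_h\rho(\hat z_h)-y_h&\nu=1,\end{cases}\qquad u_h=p(\hat z_h)\bar\rho(\hat z_h)^\nu+f_h^2 .$$
After the episode, update
$$W_{k+1}=W_k+\sum_{h\in\mathcal T_k}u_hx_hx_h^\top,\qquad \hat\theta_{k+1}=\mathrm{Proj}\Big(\hat\theta_k-2R\,W_{k+1}^{-1}\sum_{h\in\mathcal T_k}f_hx_h\Big),\tag{1}$$
where the projection is onto $\Theta$ in the norm $\|\cdot\|_{W_{k+1}}$.

**Theorem 1 (Cost Confidence Bound).** *For any adaptive choice of policies:*

1. *With probability at least $1-e^{-\iota}$, $\|\hat\theta_k-\theta\|_{W_k}\le\beta$ for all $k\le K$.*
2. *$\mathbb E\sum_k\sum_{h\in\mathcal T_k}\big(p(z_h)-p(\hat z_h)\big)_+\le\beta\sqrt K$.*

**Pricing the Errors.** Let $\Gamma=2He^{1+2B}$. For $w\ge0$, define
$$g(z,w)=e\,p(z)\bar\rho(z)\min\{1,w\}+\min\big\{1,\Gamma p(z)\bar\rho(z)^{\mu_-}\big\}\min\{1,w^2\}.$$
This function is nondecreasing in $w$ and is at most $2$.

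**Lemma 1 (Sensitivity of Survival).** *For all admissible $z,\hat z$ and all $n\le H$,*
$$G_n(z)-G_n(\hat z)\le\sum_{h=1}^{n-1}G_h(\hat z)\,g\big(\hat z_h,|\hat z_h-z_h|\big).$$

The inequality does not hold step by step, since $g(\hat z_h,\cdot)$ is tiny for large $\hat z_h$ even when the true logit is $0$. The proof charges all such errors to the step at which the two sequences first separate.

### 3.1 Lapse Confidence Reinforcement Learning

Theorem 1 gives $|\hat z_h-z_h|\le\beta\|x_h\|_{W_k^{-1}}$. This width depends on the whole history, so it is unsuitable for dynamic programming. We replace it by $|\zeta_h|$, where $\zeta_h=\langle x_h,\xi\rangle$ for a random vector $\xi$. Like the logit, $\zeta_h$ is a running sum.

Let $M=13H^2$, and let $\hat r,\hat P$ be the empirical rewards and transitions, set to arbitrary valid values where there are no data. For a triple $(h,s,a)$ with $n$ observed rewards and $n'$ observed transitions, set
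$$b^r=\min\{1,\sqrt{\iota/n}\},\qquad b^p=M\min\{1,\sqrt{S\iota/n'}\}.$$
For a history $\tau_h=(s_1,a_1,\dots,s_h,a_h)$, define $\bar Q_H(\tau_H)=\hat r+b^r$ and, for $h<H$,
$$\bar Q_h(\tau_h)=\min\Big\{M,\ \hat r+b^r+6H\,g(\hat z_h,|\zeta_h|)+\sigma(\hat z_h)\big(\hat P\bar V_{h+1}(\tau_h,\cdot)+b^p\big)\Big\}.\tag{2}$$
Here $\bar V_h(\tau_{h-1},s)=\max_a\bar Q_h(\tau_{h-1},s,a)$, and $\hat r,\hat P,b^r,b^p$ are evaluated at $(h,s_h,a_h)$.

> **Algorithm 1: LapseCRL.** For $k=1,\dots,K$:
> 1. Draw $\varepsilon$ uniformly from $\{\pm1\}^d$ and set $\xi=2\beta W_k^{-1/2}\varepsilon$.
> 2. Compute a policy $\pi^k$ whose actions maximize $\bar Q$ to within $1/(HK)$ (Appendix B).
> 3. Play $\pi^k$, apply (1), and update $\hat r$, $\hat P$ and the counts.

**Theorem 2 (Regret of LapseCRL).** *Algorithm 1 runs in time polynomial in $S,A,H,R,K$. For an absolute constant $C$,*
$$\mathrm{Reg}(K)\le C\Big(H\sqrt{DK}+e^{(2+6\gamma)B}H^2D\,K^\gamma\Big).$$

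In the original TerMDP we have $\gamma=0$, so the second term is polylogarithmic in $K$. Take costs in $[-1,1]$ and $\bar b=O(H)$. Combining Theorem 2 with $\mathrm{Reg}(K)\le HK$ gives $\tilde O(\sqrt{S^3A^3H^9K})$ for every $K$. On the same class, the high-probability bound of Tennenholtz et al. (2022), with their norm bound $L=\sqrt{SAH}$, is $\tilde O(\sqrt{\kappa S^{3.5}A^{3.5}H^{10}K})$.

## 4 The Price of Distraction

We now show that the exponent in Theorem 2 cannot be improved. The hard instance forces the agent into saturation and hides the way back.

**Theorem 3 (Lower Bound).** *Fix $q\in(0,1)$, $B_\pm>0$ and $\nu\in\{1,2\}$. There are constants $c_0,C_0>0$ such that the following holds for every $K$ and every algorithm. On some instance with one state, known rewards, $b=0$ and $A,H\le C_0\ln(2K)$,*
$$\mathrm{Reg}(K)\ge c_0\,K^{(\nu-\lambda_-)/(\nu+\lambda_+)}.$$

For fixed $q,B_\pm,\bar b,\nu$, let $\gamma^\star$ be the infimum of all $\gamma'$ for which some algorithm and some constant $C$ guarantee $\mathrm{Reg}(K)\le C(SAH)^CK^{\gamma'}$ on all instances.

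**Corollary 1 (Optimal Exponent).** *If $q,B_+,B_->0$, then*
$$\gamma^\star=\max\Big\{\frac12,\ \frac{\nu-\lambda_-}{\nu+\lambda_+}\Big\}.$$
*In particular, $\gamma^\star=1/2$ if and only if*
$$q\le\exp\Big(-\frac{\nu B_+B_-}{2B_++B_-}\Big).$$
*If any of $q,B_+,B_-$ is zero, then $\gamma^\star=1/2$.*

*Proof.* Theorem 2 gives $\gamma^\star\le\max\{1/2,\gamma\}$. Two-armed bandits ($H=1$) have minimax regret $\Omega(\sqrt K)$ (Auer et al., 2002), so $\gamma^\star\ge1/2$. If $\lambda_-\ge1$ or $\lambda_+\ge2$, then $\gamma\le1/2$, and the displayed ratio, when defined, is also at most $1/2$. This covers the degenerate cases. Otherwise $\gamma$ equals the displayed ratio, and Theorem 3 gives $\gamma^\star\ge\gamma$ because its instances have size polylogarithmic in $K$. ∎

For costs in $[-1,1]$, the exponents are as follows.

| Lapse probability $q$ | $\le0.5$ | $0.6$ | $0.7$ | $0.8$ | $0.9$ |
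|---|---|---|---|---|---|
| Hidden lapses | 0.5 | 0.593 | 0.697 | 0.799 | 0.900 |
| Visible lapses | 0.5 | 0.5 | 0.5 | 0.635 | 0.809 |

An exponential dependence on $B$ is also unavoidable, even without lapses.

**Proposition 1 (Large Single Costs).** *Let $q=0$, $B_-=1$, $B_+=2n$ and $\bar b=n$ for an integer $n\ge1$. If $K\le e^n/(24n)$, then every algorithm has $\mathrm{Reg}(K)\ge K/14$ on some instance with $S=1$, $A=4n$ and $H=n+2$.*

## 5 Related Work

**Termination.** The TerMDP, and planning over a discretized accumulated cost, are due to Tennenholtz et al. (2022). Tennenholtz et al. (2023) extended the approach to logistic dynamic contexts. In both works $\sqrt\kappa$ multiplies $\sqrt K$. To our knowledge, lapses have not been studied in either model.

**Logistic Bandits and MDPs.** The constant $\kappa$ has been removed from the leading term for logistic bandits (Faury et al., 2020; Abeille et al., 2021) and for multinomial logistic MDPs (Li et al., 2024; Boudart et al., 2026). In general it remains in lower-order terms. Lemma 1 uses the structure of termination to remove it from those terms too.

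**Online Estimation.** Update (1) is a variant of the online Newton step (Hazan et al., 2007), which Zhang et al. (2016) used to build logistic confidence sets. Wintenberger (2024) analyzed the method when curvature holds only in conditional expectation, as it does here. Hidden lapses are a form of class-conditional label noise, studied offline by Song et al. (2020).

**Sparse Feedback in RL.** Chatterji et al. (2021) consider one logistic label per episode. Du et al. (2025) consider one label per segment and prove that a factor exponential in the segment length must multiply $\sqrt K$. Proposition 1 has a similar origin in saturation. In those models labels do not end the episode, so the survival rates that determine our exponent do not arise. Randomizing to avoid planning with an elliptical bonus follows linear Thompson sampling (Agrawal and Goyal, 2013) and Efroni et al. (2021). Our reward and transition bonuses are those of UCRL-type algorithms (Jaksch et al., 2010).

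## 6 Discussion

Inattention leaves the regret exponent at $1/2$ up to an explicit threshold and raises it continuously beyond that point. Observing attention has the same effect on the exponent as replacing $q$ by $q^2$.

**The Role of Negative Costs.** If $B_-=0$, the exponent is $1/2$ for every $q<1$. An agent that has saturated an unforgiving terminator cannot recover, so it has little reason to learn the costs there. The harder regime requires a terminator that is both distracted and forgiving.

**Limitations.** Our algorithm needs to know $q$, and we do not determine the cost of adapting to it. We assume independent lapses and $b\ge0$, and we bound regret in expectation. The exponent of $K$ is sharp, but we do not claim this for the polynomial factors or for the coefficient of $B$ in the exponential.

## Organization of the Appendix

Appendix A proves Lemma 1. Appendices B–D prove Theorem 2 using Theorem 1, which is proved independently in Appendix E. Appendix F proves the lower bounds. Throughout, we use that $\ln\rho$ and $\ln\bar\rho$ are 1-Lipschitz, together with
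$$\rho(u)-\rho(v)=\rho(u)\bar\rho(v)(1-e^{v-u}),\tag{3}$$
$$\sum_{h=t}^{H-1}G_h(z)p(z_h)=G_t(z)-G_H(z)\le G_t(z).\tag{4}$$
We abbreviate $G_h=G_h(z)$, $\hat G_h=G_h(\hat z)$ and $\Delta_h=\hat z_h-z_h$.

## A Survival Along a Trajectory

**Lemma 2 (Descent and Ascent).** *Let $z$ be admissible, let $1\le t\le h<H$, and let $0\le\lambda<\infty$.*

1. *If $\lambda\le\lambda_-$, then $G_h\,\bar\rho(z_h)^\lambda\le e^{\lambda^2B}\,G_t\,\bar\rho(z_t)^\lambda$.*
2. *If $\lambda\le\lambda_+$, then $G_h\le2^\lambda e^{(\lambda^2+\lambda)B}\,\bar\rho(z_h)^\lambda$.*

*Proof.* We first show that if $\eta\ge0$, $q\le e^{-\lambda\eta}$, and $v_{i+1}\ge v_i-\eta$ for all $i$, then
$$\prod_{i=0}^{j-1}\sigma(v_i)\le e^{\lambda^2\eta}\Big(\frac{\bar\rho(v_0)}{\bar\rho(v_j)}\Big)^\lambda.\tag{5}$$
If $\eta=0$, the right side is at least $1$. Otherwise, let $\psi(v)=\ln(1+e^v)=-\ln\bar\rho(v)$ and
$$\Psi(v)=\frac1\eta\int_{v-\lambda\eta}^{v}\psi(w)\,dw.$$
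The function $\Psi$ is convex and nondecreasing, and $\lambda\psi-\lambda^2\eta\le\Psi\le\lambda\psi$. Since $\sigma(v)=(1+qe^v)/(1+e^v)$,
$$-\ln\sigma(v_i)\ge\psi(v_i)-\psi(v_i-\lambda\eta)=\eta\Psi'(v_i)\ge\Psi(v_i)-\Psi(v_{i+1}).$$
Summing over $i$ gives (5).

For part 1, apply (5) to $z_t,\dots,z_h$ with $\eta=B_-$. For part 2, apply it to the reversed sequence $z_{h-1},\dots,z_0$ with $\eta=B_+$. Then use $\bar\rho(z_0)\ge1/2$ and $\bar\rho(z_{h-1})\le e^{B_+}\bar\rho(z_h)$. ∎

**Proof of Lemma 1.** The pointwise minimum of $z$ and $\hat z$ is admissible. Replacing $z$ by it can only increase the left side and decrease the right side. So assume $z\le\hat z$. Then $G_h\ge\hat G_h$, and
$$G_{h+1}-\hat G_{h+1}=\sigma(z_h)(G_h-\hat G_h)+\hat G_h\big(p(\hat z_h)-p(z_h)\big).$$
Iterating and applying (3) gives
$$G_n-\hat G_n\le\sum_{h=1}^{n-1}\hat G_h\,p(\hat z_h)\,\bar\rho(z_h)\min\{1,\Delta_h\}.\tag{6}$$

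Call an index $h\ge0$ *close* if $\bar\rho(z_h)\le e\,\bar\rho(\hat z_h)$. This holds whenever $\hat z_h\le0$ or $\Delta_h\le1$, and in particular for $h=0$. The terms of (6) with close indices are covered by the first summand of $g$. If all $h<n$ are close, we are done.

Otherwise, let $t\ge1$ be the first index that is not close. Then $\Delta_t>1$ and $\hat z_t>0$, so $\alpha\le2p(\hat z_t)$. Since $t-1$ is close,
$$\bar\rho(z_t)\le e^{B_-}\bar\rho(z_{t-1})\le e^{1+B_-}\bar\rho(\hat z_{t-1})\le e^{1+B}\bar\rho(\hat z_t).$$
For $h\ge t$ we have $\hat G_h/\hat G_t\le G_h/G_t$. As $\mu_-\le1$, Lemma 2(1) yields
$$\hat G_hp(\hat z_h)\bar\rho(z_h)\le\alpha\hat G_t\frac{G_h}{G_t}\bar\rho(z_h)^{\mu_-}\le\alpha e^B\hat G_t\bar\rho(z_t)^{\mu_-}\le2e^{1+2B}\hat G_t\,p(\hat z_t)\bar\rho(\hat z_t)^{\mu_-}.$$
So the terms of (6) with $h\ge t$ sum to at most $\hat G_t\Gamma p(\hat z_t)\bar\rho(\hat z_t)^{\mu_-}$. By (4), they also sum to at most $\hat G_t$. Since $\Delta_t>1$, together they are covered by the second summand of $g$ at step $t$. ∎

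## B Approximate Planning

By backward induction, $\bar Q_h(\tau_h)$ depends only on $(s_h,a_h,\hat z_h,\zeta_h)$. The function $g$ is Lipschitz with an absolute constant, whatever the value of $\Gamma$. Indeed, $\ln(p\bar\rho^{\mu_-})$ has derivative $\bar\rho-\mu_-\rho\in[-1,1]$, so $\min\{1,\Gamma p\bar\rho^{\mu_-}\}$ is 1-Lipschitz.

For planning only, round each coordinate of $\hat\theta_k$ and $\xi$ to a multiple of $\epsilon$. On every history, this moves $\hat z_h$ and $\zeta_h$ by at most $H\epsilon$. Each application of (2) then adds an error $O(MH\epsilon)$, so $\bar Q$ changes by $O(H^4\epsilon)$ uniformly. Taking $\epsilon$ to be a small multiple of $1/(H^5K)$, the greedy policy of the rounded problem meets the requirement of Algorithm 1.

Since $\|\hat\theta_k\|_\infty\le R$ and $\|\xi\|_\infty\le2\beta\sqrt d$, the rounded running sums take polynomially many values. Dynamic programming therefore takes polynomial time. The remaining operations are linear algebra and a convex quadratic program over a box, which, as usual, we treat as exact.

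## C Failure Events and Optimism

Let $\mathcal G_k$ be the event that the following hold at the start of episode $k$:

- $\|\hat\theta_k-\theta\|_{W_k}\le\beta$;
- $|\hat r-r|\le b^r$ at every triple;
- $|(\hat P-P)V|\le b^p$ at every triple, for all $V\in[0,M]^S$.

For a fixed triple and sample count, the second condition fails with probability at most $2e^{-2\iota}\le e^{-\iota}$, by Hoeffding's inequality. For the third, we use the bound $\Pr(\|\hat P-P\|_1\ge\epsilon)\le2^Se^{-n'\epsilon^2/2}$ of Weissman et al. (2003), with $\epsilon=2\sqrt{S\iota/n'}$. Since $|(\hat P-P)V|\le\frac M2\|\hat P-P\|_1$, the failure probability is again at most $e^{-\iota}$. A union bound and Theorem 1 give
$$\Pr(\mathcal G_k^c)\le3dKe^{-\iota}\le1/(HK).$$

Write $\mathbb E^\pi$ for expectation over length-$H$ trajectories generated by $P$ and $\pi$ *without* termination. Then $V^\pi=\mathbb E^\pi\sum_hG_hr_h$.

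**Lemma 3 (Optimism on Average).** *On $\mathcal G_k$, we have $\mathbb E_\xi\bar V_1(s_1^k)\ge V^*(s_1^k)$.*

*Proof.* Consider the problem with the true $P$, survival probabilities $\sigma(\hat z_h)$, and the true rewards increased by $6Hg(\hat z_h,|\zeta_h|)$ for $h<H$. Its values are at most $H(1+12H)\le M$. On $\mathcal G_k$, backward induction in (2) shows that $\bar V$ dominates them. For a policy $\pi^*$ that is optimal in the true problem, we obtain
$$\bar V_1\ge\mathbb E^{\pi^*}\Big[\sum_{h\le H}\hat G_hr_h+6H\sum_{h<H}\hat G_h\,g(\hat z_h,|\zeta_h|)\Big].\tag{7}$$

The law of the trajectory in (7) does not depend on $\xi$. For a fixed trajectory, $\zeta_h$ is a Rademacher sum with
$$\mathbb E\zeta_h^2=4\beta^2\|x_h\|^2_{W_k^{-1}}\ge4\Delta_h^2,\qquad \mathbb E\zeta_h^4\le3(\mathbb E\zeta_h^2)^2.$$
The Paley–Zygmund inequality gives $\Pr(|\zeta_h|\ge|\Delta_h|)\ge3/16$. Hence $6\,\mathbb E_\xi g(\hat z_h,|\zeta_h|)\ge g(\hat z_h,|\Delta_h|)$.

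Both $z$ and $\hat z$ are admissible, because $\theta,\hat\theta_k\in\Theta$. By Lemma 1, the average over $\xi$ of the bonus term in (7) is at least $\sum_{n\le H}(G_n-\hat G_n)r_n$. This proves the claim. ∎

## D Regret Analysis

**Proof of Theorem 2.** Let $\sigma'_h=\min\{\sigma(z_h),\sigma(\hat z_h)\}$ and $G'_h=\prod_{t=1}^{h-1}\sigma'_t$, so that $G'_h\le\min\{G_h,\hat G_h\}$. On $\mathcal G_k$, the quantity $\hat P\bar V_{h+1}+b^p$ is at most $P\bar V_{h+1}+2b^p$ and at most $2M$. Therefore
$$\sigma(\hat z_h)(\hat P\bar V_{h+1}+b^p)\le\sigma'_h(P\bar V_{h+1}+2b^p)+2M\big(p(z_h)-p(\hat z_h)\big)_+.$$

Write $\mathsf S[\phi_h]=\mathbb E\sum_k\mathbb E^{\pi^k}\sum_h\phi_h$, where terms involving logits or transitions are summed over $h<H$. If $\phi_h$ is determined by $\tau_h$ and by quantities fixed at the start of the episode, then $\mathsf S[G_h\phi_h]$ is the expected sum of $\phi_h$ over the steps actually played.

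Unroll (2) along $\pi^k$ using the last display, and note that $\mathbb E^{\pi^k}\sum_hG'_hr_h\le V^{\pi^k}$. With Lemma 3, this gives
$$\mathrm{Reg}(K)\le2+\underbrace{2\,\mathsf S[G_hb^r+G_{h+1}b^p]}_{(a)}+\underbrace{2M\,\mathsf S\big[G_h(p(z_h)-p(\hat z_h))_+\big]}_{(b)}+\underbrace{6H\,\mathsf S\big[G'_h\,g(\hat z_h,|\zeta_h|)\big]}_{(c)}.$$
The constant $2$ accounts for the events $\mathcal G_k^c$ and for the planning error. We dropped the indicators of $\mathcal G_k$ because all summands are non-negative.

**Term (a): Rewards and Transitions.** The weight $G_h$ counts observed rewards, and $G_{h+1}$ counts observed transitions. We have $\sum_{j=0}^{N-1}\min\{1,\sqrt{x/j}\}\le1+2\sqrt{xN}$. By Cauchy–Schwarz over the triples,
$$(a)\le2(1+M)\big(d+2\sqrt{S\iota dHK}\big)=O(H\sqrt{DK}).$$

**Term (b): Unexpected Terminations.** By Theorem 1(2) and $H\le d$,
$$(b)\le2M\beta\sqrt K=O(H\sqrt{DK}).$$

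**Term (c): Termination Bonus.** Abbreviate $\hat p_h=p(\hat z_h)$ and $\bar\rho_h=\bar\rho(\hat z_h)$, and define
$$\mathcal I=\mathsf S\big[G_h\,\hat p_h\bar\rho_h^{\,\nu}\min\{1,\zeta_h^2\}\big].$$
We have $\zeta_h^2\le4\beta^2d\,\|x_h\|^2_{W_k^{-1}}$, $\hat p_h\bar\rho_h^{\,\nu}\le u_h$ and $H\le4\beta^2d$. Thus the steps played in episode $k$ contribute at most
$$4\beta^2d\,\min\big\{1,\operatorname{tr}\big(W_k^{-1}(W_{k+1}-W_k)\big)\big\}\le8\beta^2d\,\ln\frac{\det W_{k+1}}{\det W_k}.$$
Here we used $\min\{1,x\}\le2\ln(1+x)$, and $1+\operatorname{tr}N\le\det(I+N)$ for $N\succeq0$. Since $u_h\le2$ and $\|x_h\|_2^2\le H$,
$$\ln\det W_{K+1}\le d\ln(1+2KH^2/d)\le d\iota.\tag{8}$$
Hence $\mathcal I\le8\beta^2d^2\iota=648D$.

For the first summand of $g$, use $G'_h\le(G_h\hat G_h)^{1/2}$, the inequality $\bar\rho_h^2\le\bar\rho_h^{\,\nu}$, Cauchy–Schwarz and (4):
$$\mathsf S\big[G'_h\hat p_h\bar\rho_h\min\{1,|\zeta_h|\}\big]\le\sqrt{\mathcal I\cdot\mathsf S[\hat G_h\hat p_h]}\le\sqrt{\mathcal IK}.$$

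For the second summand, note that $\gamma\in[0,1)$ satisfies $\mu_-=(1-\gamma)\nu-\gamma\mu_+$, and that $G'_h\le G_h^{1-\gamma}\hat G_h^\gamma$. Hölder's inequality gives
$$\mathsf S\big[G'_h\hat p_h\bar\rho_h^{\,\mu_-}\min\{1,\zeta_h^2\}\big]\le\mathcal I^{1-\gamma}\;\mathsf S\big[\hat G_h\hat p_h\bar\rho_h^{\,-\mu_+}\big]^\gamma\le\mathcal I^{1-\gamma}\big(4e^{6B}HK\big)^\gamma.$$
The last step is Lemma 2(2), applied to $\hat z$ with $\lambda=\mu_+\le2$. Since $H\le D$ and $\Gamma=2He^{1+2B}$,
$$(c)=O\big(H\sqrt{DK}+e^{(2+6\gamma)B}H^2DK^\gamma\big).$$
Adding the three terms completes the proof. ∎

## E Cost Concentration

**Proof of Theorem 1.** Fix a step $h\in\mathcal T_k$, condition on everything before the draw of $(o_h,y_h)$, and drop the index. Put
$$\omega=\bar\rho(\hat z)^{\nu-1},\qquad \Pi=\rho(\max\{z,\hat z\})\,\bar\rho(\min\{z,\hat z\}),\qquad v=\alpha\omega\Pi\Delta^2.$$
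Each of $\rho(z)\bar\rho(\hat z)$, $\rho(\hat z)\bar\rho(z)$ and $\rho(\hat z)\bar\rho(\hat z)$ is at most $\Pi$.

*One step.* In both feedback models, $\mathbb Ef=\alpha\omega(\rho(\hat z)-\rho(z))$. By (3), the inequality $1-e^{-x}\ge x/(1+x)$, and $1+|\Delta|\le R$,
$$\mathbb E[f\Delta]=\alpha\omega\Pi\,(1-e^{-|\Delta|})\,|\Delta|\ge v/R.$$
For the second moment,
$$\mathbb Ef^2\le\bar\rho(\hat z)^2\big(p(\hat z)+p(z)\big)\quad(\nu=2),\qquad \mathbb Ef^2=\alpha\big(\rho(z)\bar\rho(\hat z)^2+\bar\rho(z)\rho(\hat z)^2\big)\quad(\nu=1).$$
Both are at most $2\alpha\omega\Pi$. Also $p(\hat z)\bar\rho(\hat z)^\nu\le\alpha\omega\Pi$. Hence $\mathbb E[f^2\Delta^2]\le2v$ and $\mathbb E[u\Delta^2]\le3v$.

Let $X=u\Delta^2-4Rf\Delta$. Since $|f|\le1$ and $u\le2$,
$$\mathbb EX\le-v,\qquad|X|\le6R^2,\qquad\mathbb EX^2\le4R^2\,\mathbb E[u\Delta^2]+32R^2\,\mathbb E[f^2\Delta^2]\le76R^2v.$$
Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb E\exp(X/(76R^2))\le1$. By Ville's inequality, with probability at least $1-e^{-\iota}$, all partial sums of $X$ over the played steps are at most $76R^2\iota$.

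*The potential.* Let $\Phi_k=\|\hat\theta_k-\theta\|^2_{W_k}$, so that $\Phi_1\le dR^2$. Projection does not increase the distance to $\theta$. Expanding (1) therefore gives
$$\Phi_{k+1}\le\Phi_k+\sum_{h\in\mathcal T_k}X_h+4R^2\Big\|\sum_{h\in\mathcal T_k}f_hx_h\Big\|^2_{W_{k+1}^{-1}}.$$
By Cauchy–Schwarz, $f_h^2\le u_h$ and the concavity of $\ln\det$, the squared norm is at most
$$H\operatorname{tr}\big(W_{k+1}^{-1}(W_{k+1}-W_k)\big)\le H\ln\frac{\det W_{k+1}}{\det W_k}.$$
Summing over episodes and using the deterministic bound (8), we obtain
$$0\le\Phi_{k+1}\le5R^2Hd\iota+\sum_{k'\le k}\sum_{h\in\mathcal T_{k'}}X_h.\tag{9}$$
Part 1 follows, since $5R^2Hd\iota+76R^2\iota\le\beta^2$.

*Part 2.* Taking expectations in (9) gives $\mathbb E\sum v\le\beta^2$, where the sum is over all $k$ and $h\in\mathcal T_k$. If $z>\hat z$, then (3) and $\omega\ge\bar\rho(\hat z)$ give
$$p(z)-p(\hat z)\le\alpha\rho(z)\bar\rho(\hat z)|\Delta|\le\sqrt{p(z)\,v}.$$
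Finally, $\mathbb E\sum p(z)$ is the expected number of terminations, which is at most $K$. Cauchy–Schwarz completes the proof. ∎

## F Lower Bounds

Both constructions are combination locks. There is one state, and the reward is $1$ at step $H$ and $0$ before it. Instances are indexed by a key $w\in[A]^n$, and $n$ designated steps are *lock steps*. At the $i$-th lock step, action $w_i$ costs $-B_-$ and all other actions cost $0$. Costs at the remaining steps depend on neither the action nor the key. In the *null* instance, every action at a lock step costs $0$.

With one state, a policy is a distribution over action sequences. We may therefore assume that the algorithm draws its sequence at the start of each episode. For a fixed sequence, let $N_i$ be its number of matches with $w$ in the first $i$ lock steps. For uniform $w$, $N_i$ is $\mathrm{Binomial}(i,1/A)$, so
$$\mathbb E_w\,e^{xN_i}\le\exp\big(n(e^x-1)/A\big)\qquad(x\ge0).\tag{10}$$

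**Lemma 4 (Locks).** *Let $A\ge4$, and suppose that:*

1. *every sequence that misses the key has value at most $V^*-\delta$;*
2. *for every sequence, the one-episode divergence $\mathrm{KL}(\text{null}\,\|\,w)$, averaged over $w$, is at most $1/(8K)$.*

*Then every algorithm has $\mathrm{Reg}(K)\ge K\delta/2$ for some key.*

*Proof.* Let $F_w$ be the fraction of episodes whose sequence matches all of $w$. Under the null, the mean of $F_w$, averaged over $w$, is $A^{-n}\le1/4$. By the chain rule, the divergence between the laws of the whole interaction averages to at most $1/8$. By the inequalities of Pinsker and Jensen, the mean of $F_w$ under instance $w$ averages to at most $1/4+1/4$. So some key is missed in at least $K/2$ episodes in expectation. ∎

Consider one termination draw, with logit $Z$ under the null and logit $z\in[0,Z]$ under the key. We have $\rho(Z)-\rho(z)\le\bar\rho(z)$, and $\mathrm{kl}(x,x')\le(x-x')^2/(x'(1-x'))$ for Bernoulli laws. The divergence of this draw is therefore at most
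$$\frac{\alpha\bar\rho(z)^2}{\rho(z)\bar\rho(z)}\le e^{-z}\quad(\nu=1),\qquad\frac{\alpha^2\bar\rho(z)^2}{p(z)\sigma(z)}\le\frac2q\,e^{-2z}\quad(\nu=2).\tag{11}$$

**Proof of Theorem 3.** Constants in this proof depend only on $q$ and $B_\pm$. For $n\ge1$, set
$$Z=nB_-,\qquad m=\lceil Z/B_+\rceil,\qquad H=m+n+1,\qquad A=\lceil4ne^{2B_-}\rceil,\qquad b=0.$$
Each of the first $m$ steps costs $Z/m\le B_+$. The next $n$ steps are the lock steps, so $z_{m+i}=Z-B_-N_i\in[0,Z]$.

*Gap.* The key has the lowest logit at every step and ends at $z_{H-1}=0$. A sequence that misses it ends at a logit of at least $B_-$. Since $\sigma\ge q$, we can take
$$\delta=q^{m+n-1}\big(\sigma(0)-\sigma(B_-)\big)\ge c_1e^{-(\lambda_++\lambda_-)Z}$$
for a constant $c_1>0$.

*Information.* Only the lock steps contribute to the divergence. Under the null, the $i$-th of them is reached with probability
$$G_{m+1}\,\sigma(Z)^{i-1}\le C_1e^{-\lambda_+Z}(1-\alpha/2)^{i-1},$$
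by Lemma 2(2) with $\lambda=\lambda_+$. By (10) and (11), its divergence, averaged over $w$, is at most $(4/q)e^{-\nu Z}$. Summing the geometric series, the average one-episode divergence is at most $C_2e^{-(\nu+\lambda_+)Z}$, where we may take $C_2\ge1$.

Choose the least $n\ge1$ for which this bound is at most $1/(8K)$. By minimality, $e^{(\nu+\lambda_+)Z}\le C_3K$, so $A$ and $H$ are $O(\ln(2K))$. Lemma 4 gives
$$\mathrm{Reg}(K)\ge\frac{c_1}2\,K\,(C_3K)^{-(\lambda_++\lambda_-)/(\nu+\lambda_+)}=c_0K^{(\nu-\lambda_-)/(\nu+\lambda_+)}.\qquad∎$$

**Proof of Proposition 1.** Take $b=n$. The first $n$ steps are the lock steps, and step $n+1$ costs $2n$. Thus $z_i=-n-N_i$ for $i\le n$, and $z_{n+1}=n-N_n$. The gap is at least
$$(1-ne^{-n})\big(\bar\rho(0)-\bar\rho(1)\big)\ge1/7.$$
For $x\ge x'$ we have $\mathrm{kl}(x,x')\le x\ln(x/x')$. So lock step $i$ contributes a divergence of at most $e^{-n}N_i$, which averages to at most $e^{-n}/4$. By (10) and (11), step $n+1$ contributes at most $2e^{-n}$ on average. The total is at most $3ne^{-n}\le1/(8K)$, and Lemma 4 applies. ∎
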